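# Sharp exponential risk laws for Gaussian factorial moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ copies of an unknown centered $m$-mode Gaussian state with occupation at least $a>0$ per mode, we estimate the $n$th factorial moment of the total photon number. The loss is squared relative error, and estimators may be biased. Put $E=2n^2(1+\sigma/a)^2/N$, with $\sigma=1/2$ for collective quantum measurements and $\sigma=1$ for heterodyne. For all $a,m,n,N$, the minimax risk $R$ of either class satisfies

$$E\Big(1-30\sqrt{(m+E)/n}\Big)\le-\log(1-R)\le E .$$

Moreover $R\sim1-e^{-E}$ whenever $m/n\to0$, uniformly in the floor and the copy count. In that limit heterodyne needs $[(2a+2)/(2a+1)]^2$ times the collective number of copies to reach a fixed risk. The exact risk was previously known for one mode and collective measurements, in the critical window with vanishing floor. For one mode with $a$ and $E$ bounded, we also find the exact correction of order $n^{-1/2}$. For one mode and fixed degree, we identify both critical limits as minimax values of explicit classical problems.

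**Keywords.** Gaussian quantum states; factorial moments; minimax risk; heterodyne detection; chi-square bounds.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

The factorial moments of a photon count record the intensity correlations of light at every order. For Gaussian light they are polynomials in the covariance, and they become more sensitive to it as the degree grows. We ask for their exact minimax relative error when the covariance is unknown, and for the exact price of using heterodyne detection in place of a collective measurement.

The target is

$$F_n=\mathbb E\,(K)_{\underline n},\qquad K=\sum_{j=1}^m b_j^\dagger b_j ,$$

where $(K)_{\underline n}$ is a falling factorial and $\mathbb EK/m\ge a$. For $m=1$ and $n\ge2$, Schubr [10] proved that both measurement classes have risk of order $\min\{1,(1+a^{-1})^2n^2/N\}$. The same paper found the exact collective limit $1-e^{-1/(2\lambda)}$ when $a\to0$, $n\to\infty$ and $Na^2/n^2\to\lambda\in(0,\infty)$. It left undetermined the exact risk at nonvanishing floors, for heterodyne, and at fixed degree.

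We prove a finite-sample law that contains that limit. Its exponents are

$$E_Q=\frac{2n^2}{N}\Big(1+\frac1{2a}\Big)^2,\qquad E_H=\frac{2n^2}{N}\Big(1+\frac1a\Big)^2. \tag{1}$$

Each risk is at most $1-e^{-E}$, and it equals this value up to a factor $1-O(\sqrt{m/n})$ for every floor and copy count. The law gives the sharp constant when the risk is small and the whole critical curve. When $m+E=o(n)$, it also gives the exponential rate at which the risk approaches one.

The upper bound writes $F_n$ as a spherical moment of quadrature variances. The lower bound multiplies a Gaussian state on one side by a homodyne likelihood ratio. The product is not Hermitian, but the phase average of its $N$th tensor power is that of a physical state. Collective measurements on this pair of states therefore obey the chi-square bound of a single homodyne detector. Iterating along a chain of states gives the exponent.

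**Prior work and increment.** The closest result is [10]. For one mode and collective measurements, our estimator is a multiple of the orthogonal-copy average of [10, 11]. We write it through Richter's Hermite representation of normally ordered moments [9]. Shrinking it by a second-moment bound, and comparing moments of adjacent degrees, follow [10]. The exponent in [10, Theorem 2.3] has $(\sqrt{1+a}+\sqrt a)^4$ where ours has the smaller $(2a+1)^2$. Total counts of a centered Gaussian state depend only on the covariance spectrum [1].

Single-step chi-square bounds are due to Hammersley [5] and Chapman and Robbins [3], with quantum versions by Tsuda and Matsumoto [12]. Turning an information inequality into a minimax bound by following the bias goes back to Hodges and Lehmann [6]. Brown and Low [2] gave a two-point form, and Low [8] iterated it. The new ingredients here are the sharp multimode second-moment bound, the exact phase-averaged step of Lemma 4.1, and the quantitative iteration for relative loss.

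Related recent work treats other targets. Lahiry [7] obtains sharp first-order risks for fixed smooth functionals of a displaced thermal state's occupation. Wang [13] studies high powers of density matrices under absolute error. Chen et al. [4] compare measurement classes for learning a whole Gaussian state.

## 2 Model and principal results

Let $\hat x=(X_1,P_1,\dots,X_m,P_m)$, with $b_j=(X_j+iP_j)/\sqrt2$ and $[\hat x_j,\hat x_k]=i\Omega_{jk}$. A centered Gaussian state $\varrho$ has a real covariance $V$ with $V+i\Omega/2\succeq0$. Put

$$A=V-I/2,\qquad t=\frac{\operatorname{tr}A}{2m}=\frac{\mathbb EK}{m},\qquad \lambda_u=u^{\mathsf T}Au\quad(u\in S^{2m-1}).$$

For $-1<z<0$, the quantity $\mathbb E(1+z)^K$ is the vacuum probability after loss of transmissivity $-z$. It equals $\det(I-zA)^{-1/2}$. For small $z$ this is $\mathbb E\exp(zg^{\mathsf T}Ag/2)$ with $g$ standard normal in $\mathbb R^{2m}$. Polar coordinates give

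$$F_n=m^{\overline n}\mu_n,\qquad \mu_n=\mu_n(A)=\int\lambda_u^n\,du. \tag{2}$$

Here $m^{\overline n}$ is a rising factorial, and sphere integrals are normalized. Relative loss ignores known factors, so we estimate $\mu_n$. It is positive by Lemma 3.1.

For one mode, write $c=\operatorname{Tr}\varrho b^2$, $r=|c|$ and $q=r/t$. Then $r^2\le t(t+1)$, the eigenvalues of $A$ are $t\pm r$, and

$$\mu_n(t,r)=\frac1{2\pi}\int_0^{2\pi}(t+r\cos\theta)^n\,d\theta=t^np_n(q),$$

where the polynomial $p_n$ has nonnegative coefficients.

For $M\in\{Q,H\}$ define

$$R_M=\inf_Y\ \sup_{t\ge a}\ \mathbb E\,(Y/\mu_n-1)^2,\qquad \Lambda_M=-\log(1-R_M).$$

The supremum covers all physical covariances above the floor. For $M=Q$, the decision $Y$ is the real outcome of any POVM on the $N$ copies. For $M=H$, it is any function of the $N$ heterodyne records, which are independent $\mathcal N(0,A+I)$ vectors. Put $\sigma_Q=1/2$ and $\sigma_H=1$, so that $E_M=2n^2(1+\sigma_M/a)^2/N$. We drop the subscript $M$ in arguments common to both classes.

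**Theorem 2.1 (Uniform exponential law).** *For every $a>0$, all integers $m,n,N\ge1$, $M\in\{Q,H\}$ and $0<s\le E_M$,*

$$s\Big(1-30\sqrt{\frac{m+s}{n}}\Big)\le\Lambda_M\le E_M. \tag{3}$$

**Theorem 2.2 (Sharp risk and copy budget).** *For every $a>0$, all integers $m,n,N\ge1$ and $M\in\{Q,H\}$,*

$$\Big(1-600\sqrt{m/n}\Big)\big(1-e^{-E_M}\big)\le R_M\le1-e^{-E_M}. \tag{4}$$

*Along any sequence with $m/n\to0$, whatever the floors, the following hold.*

1. *For fixed $\varepsilon\in(0,1)$, the least number $N_M$ of copies with $R_M\le\varepsilon$ satisfies*
$$N_M\sim\frac{2n^2(1+\sigma_M/a)^2}{-\log(1-\varepsilon)},\qquad \frac{N_H}{N_Q}\sim\Big(\frac{2a+2}{2a+1}\Big)^2 .$$
2. *$\Lambda_M/E_M\to1$ if and only if $E_M/n\to0$.*

The limit in [10, Theorem 2.4] is the case $m=1$, $M=Q$, $a\to0$ of (4). The heterodyne constant $18432$ in [10, Theorem 2.1] becomes $2$. The next theorem shows that the order $n^{-1/2}$ in (3) and (4) cannot be improved.

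**Theorem 2.3 (Second-order degree correction).** *Let $m=1$ and $n\to\infty$, with $a$ and $E_M$ bounded above. Then*

$$\frac{\Lambda_M}{E_M}=1-2\sqrt{\frac{D_M}{n}}+o(n^{-1/2}),\qquad D_Q=\frac1{2a+1}+\frac{1+2E_Q}{(2a+1)^3},\qquad D_H=\frac1{a+1}.$$

For $\alpha>0$, define two classical minimax risks under squared relative loss:

- $\rho_Q(n,\alpha)$, for estimating $\mu_n(\alpha,\sqrt{2v})$ from $J\sim\operatorname{Pois}(v)$, with $v\ge0$;
- $\rho_H(n,\alpha)$, for estimating $\mu_n\big(\theta_0,\sqrt{\theta_1^2+\theta_2^2}\big)$ from $U\sim\mathcal N(\theta,I_3)$, with $\theta_0\ge\alpha$.

**Theorem 2.4 (Critical risk at fixed degree).** *Let $m=1$ and fix $n$. If $N\to\infty$ and $a\sqrt N\to\alpha\in(0,\infty)$, then $R_M\to\rho_M(n,\alpha)$ for $M\in\{Q,H\}$.*

Section 3 proves the upper bound in (3). Section 4 proves the lower bound and Theorem 2.2. Sections 5 and 6 prove the last two theorems.

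## 3 A global second-moment bound

### 3.1 The Hermite average and its exact second moment

Let $\hat x^{(i)}$ denote the quadratures of copy $i$ when $M=Q$, and its heterodyne record when $M=H$. For $f\in S^{N-1}$ put $X(u,f)=\sum_if_i\,u^{\mathsf T}\hat x^{(i)}$. Define polynomials $\mathcal H_j$ by $e^{zx-\sigma z^2/2}=\sum_j\mathcal H_j(x)z^j/j!$, and set

$$T=\frac1{(2n-1)!!}\iint\mathcal H_{2n}\big(X(u,f)\big)\,du\,df .$$

In the quantum case, a common phase rotation only rotates $u$. Hence $T$ is a symmetric polynomial that preserves total photon number. We measure the self-adjoint direct sum of its finite Hermitian blocks. All photon moments are finite, so Wick's rule gives the moments of the outcome.

The variable $X(u,f)$ has variance $\lambda_u+\sigma\ge0$, so $\mathbb ET=\mu_n$. Put $\Gamma(u,u')=u^{\mathsf T}(V+i\Omega/2)u'$ for $Q$, and $\Gamma(u,u')=u^{\mathsf T}(A+I)u'$ for $H$. The ordered product of the generating functions at $(u,f,z)$ and $(u',f',z')$ has expectation

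$$\exp\{\lambda_uz^2/2+\lambda_{u'}z'^2/2+zz'(f\cdot f')\Gamma(u,u')\}.$$

Extract the coefficient of $z^{2n}z'^{2n}$ and use $\iint(f\cdot f')^{2k}df\,df'=(2k-1)!!/[2^k(N/2)^{\overline k}]$. The result is

$$\mathbb ET^2=\sum_{k=0}^n\frac{(n)_{\underline k}^2}{k!\,(N/2)^{\overline k}}\,J_k,\qquad J_k=\iint(\lambda_u\lambda_{u'})^{n-k}\Gamma(u,u')^{2k}\,du\,du'. \tag{5}$$

The $J_k$ are real, and $J_0=\mu_n^2$. Since $\Gamma$ is a positive semidefinite Hermitian form,

$$|J_k|^{1/2}\le\int|\lambda_u|^{n-k}(\lambda_u+\sigma)^k\,du. \tag{6}$$

### 3.2 A degree comparison with squeezing

Squeezing makes some $\lambda_u$ negative. The uncertainty relation still gives the comparison we need.

**Lemma 3.1.** *For every physical $A$ with $t>0$ and every $n\ge1$, we have $\mu_n\ge t\mu_{n-1}$. Also $\int|\lambda_u|^{n-j}du\le t^{-j}\mu_n$ for $1\le j\le n$.*

*Proof.* The quadratures along $u$ and $\Omega u$ are conjugate, so their variances sum to at least one. Thus $A\succeq-\Omega^{\mathsf T}A\Omega$. By monotonicity of eigenvalues, the $i$th largest and $i$th smallest eigenvalues of $A$ have a nonnegative sum. Write them as $t_i\pm r_i$. The $t_i$ are nonnegative and have average $t$.

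By (2), $G(z)=\sum_nm^{\overline n}\mu_nz^n/n!$ factors as $G_0G_1$, where

$$G_0=\prod_{i=1}^m\frac1{1-t_iz},\qquad G_1=\prod_{i=1}^m\Big(1-\frac{r_i^2z^2}{(1-t_iz)^2}\Big)^{-1/2}.$$

Both factors have nonnegative coefficients. Differentiation gives

$$(1-tz)G'-mtG=G\sum_i\frac{t_i-t}{1-t_iz}+(1-tz)G_0\,G_1' .$$

The sum has coefficients $\sum_i(t_i-t)(t_i^j-t^j)\ge0$. The series $(1-tz)G_0$ has nonnegative coefficients because $\max_it_i\ge t$. On the left, the coefficient of $z^{n-1}$ is $m^{\overline n}(\mu_n-t\mu_{n-1})/(n-1)!$. This proves the first claim.

The second claim is immediate for $n=1$. Otherwise let $n'$ be the largest even integer at most $n$, so that $n-j\le n'$. Jensen's inequality and the first claim give

$$\int|\lambda_u|^{n-j}du\le\mu_{n'}^{(n-j)/n'}\le t^{\,n-j-n'}\mu_{n'}\le t^{-j}\mu_n.\qquad\square$$

### 3.3 The global decision

For $\lambda\ge-\sigma$ and $1\le k\le n$,

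$$|\lambda|^{n-k}(\lambda+\sigma)^k\le\lambda^n+\sum_{j=1}^k\binom kj\sigma^j|\lambda|^{n-j}. \tag{7}$$

For $\lambda\ge0$ this is an equality. For $\lambda=-x<0$, the right side is at least $x^{n-k}[(\sigma+x)^k-2x^k]$. The claim then follows from $(\sigma+x)^k\ge(\sigma-x)^k+(2x)^k$.

By (6), (7) and Lemma 3.1, $|J_k|\le(1+\sigma/t)^{2k}\mu_n^2$. We may therefore rewrite (5) as

$$\frac{\mathbb ET^2}{\mu_n^2}=\sum_{k\ge0}w_k\frac{E^k}{k!},\qquad w_k=\frac{(n)_{\underline k}^2}{n^{2k}}\,\frac{(N/2)^k}{(N/2)^{\overline k}}\,\frac{J_k}{(1+\sigma/a)^{2k}\mu_n^2}\le\frac{(n)_{\underline k}^2}{n^{2k}}\le1, \tag{8}$$

with $w_k=0$ for $k>n$. If $\mathbb ET^2\le\Theta\mu_n^2$ on the parameter set, then $T/\Theta$ has risk at most $1-1/\Theta$. Hence

$$\Lambda\le\log\sup_{t\ge a}\frac{\mathbb ET^2}{\mu_n^2}\le E. \tag{9}$$

## 4 Hard alternatives along a chain

We use the matrices $A=\operatorname{diag}(\lambda_1,\lambda_2,a,\dots,a)$ with $\lambda_1>\lambda_2\ge0$. They are physical because $V\succeq I/2$. Define

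$$\chi(\lambda)=(2\lambda+1)^{-2}\ \text{ for }M=Q,\qquad \chi(\lambda)=0\ \text{ for }M=H .$$

Call a quantum procedure *symmetrized* if it starts by rotating the first mode of all copies through one uniformly random phase. The parameter set and target are invariant under this rotation. Symmetrizing therefore does not increase maximum risk.

### 4.1 A step through a complex covariance

**Lemma 4.1.** *Let $0<h\le\lambda_2$ and $\chi=\chi(\lambda_1)$. There is an $\epsilon$ with $0\le\epsilon\le\min\{\chi h,\ \chi h^2/(\lambda_1-\lambda_2)\}$ such that*

$$A'=\operatorname{diag}(\lambda_1+h-\epsilon,\ \lambda_2-\chi h+\epsilon,\ a,\dots,a)$$

*has the following property. Every heterodyne procedure (for $M=H$), and every symmetrized procedure (for $M=Q$), satisfies*

$$(\mathbb E_{A'}|Y|)^2\le\Xi\ \mathbb E_AY^2,\qquad \Xi=\Big(1-\frac{h^2}{(\lambda_1+\sigma)^2}\Big)^{-N/2}. \tag{10}$$

*Proof.* Put $v_i=\lambda_i+\sigma$, and let $\mathcal L$ be the likelihood ratio of $\mathcal N(0,v_1+h)$ to $\mathcal N(0,v_1)$. Then

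$$\mathcal L(x)=\mathbb E_\eta\,e^{\eta x-v_1\eta^2/2},\quad \eta\sim\mathcal N(0,h/v_1^2),\qquad \int\mathcal L^2\,d\mathcal N(0,v_1)=\Xi^{1/N}.$$

For $M=H$ take $\epsilon=0$. Then (10) is Cauchy–Schwarz.

Let $M=Q$. The last $m-1$ modes are the same for $A$ and $A'$, so we absorb them into the POVM. The first mode has position kernel

$$\varrho(x,x')=\varphi\big((x+x')/2\big)\,e^{-v_2(x-x')^2/2},$$

where $\varphi$ is the $\mathcal N(0,v_1)$ density. The operator $B=\mathcal L(X)\varrho^{1/2}$ has $\operatorname{Tr}B^\dagger B=\Xi^{1/N}$. Thus $\omega=B\varrho^{1/2}$ is trace class, with kernel $\mathcal L(x)\varrho(x,x')$. Its characteristic function is

$$\begin{aligned}
\operatorname{Tr}\,e^{i(\xi_1X+\xi_2P)}\omega
&=e^{-v_2\xi_2^2/2}\int e^{i\xi_1x}\mathcal L(x+\xi_2/2)\varphi(x)\,dx\\
&=e^{-(v_1\xi_1^2+v_2\xi_2^2)/2}\ \mathbb E_\eta\,e^{\eta(iv_1\xi_1+\xi_2/2)}=e^{-\xi^{\mathsf T}W\xi/2},
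\end{aligned}$$

where

$$W=\begin{pmatrix}v_1+h&-ih\sqrt\chi\\-ih\sqrt\chi&v_2-\chi h\end{pmatrix}.$$

The eigenvalues of $W$ are $v_1+h-\epsilon$ and $v_2-\chi h+\epsilon$, provided that

$$\epsilon\,\big(\lambda_1-\lambda_2+(1+\chi)h-\epsilon\big)=\chi h^2 .$$

The left side is zero at $\epsilon=0$ and exceeds $\chi h^2$ at $\epsilon=\chi h$. So there is a root in between, and it is at most $\chi h^2/(\lambda_1-\lambda_2)$. With this root, the first mode $\varrho'$ of $A'$ has a covariance with the same trace and determinant as $W$.

The characteristic function of $\omega^{\otimes N}$ is $\exp\{-\operatorname{tr}(WS)/2\}$, where $S=\sum_i\xi^{(i)}\xi^{(i)\mathsf T}$. A common phase rotates $S$. If $S$ has eigenvalues $s_\pm$, then after a shift of the angle $\phi$,

$$\operatorname{tr}(WS)=\tfrac12\operatorname{tr}W\operatorname{tr}S+(s_+-s_-)(k_1\cos2\phi+k_2\sin2\phi),$$

with $k_1=(W_{11}-W_{22})/2$ and $k_2=W_{12}$. For complex $k_1,k_2$, the phase average of $e^{z(k_1\cos2\phi+k_2\sin2\phi)}$ is $\sum_j[z^2(k_1^2+k_2^2)/4]^j/(j!)^2$. Moreover $k_1^2+k_2^2=(\operatorname{tr}W)^2/4-\det W$. The averaged characteristic function thus depends only on $\operatorname{tr}W$ and $\det W$.

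A trace-class operator is determined by its characteristic function. Hence $\omega^{\otimes N}$ and $\varrho'^{\otimes N}$ have the same phase average.

Let $\Pi$ be the symmetrized POVM. For every Borel set $\mathcal B$, the Hilbert–Schmidt Cauchy–Schwarz inequality now gives

$$\Pr\nolimits_{A'}(\mathcal B)^2=\big|\operatorname{Tr}\Pi(\mathcal B)\omega^{\otimes N}\big|^2\le\Pr\nolimits_A(\mathcal B)\cdot\operatorname{Tr}\big[(B^{\otimes N})^\dagger\Pi(\mathcal B)B^{\otimes N}\big].$$

The last factor is a measure of total mass $\Xi$. Summing over a finite partition gives (10) for nonnegative simple functions of the outcome. Monotone convergence finishes the proof. □

A step raises $\lambda_1$ by at most $h$ and lowers $\lambda_2$ by at most $h$. It does not lower the trace, so it preserves the floor.

### 4.2 Growth of the target

Let $\pi_k$ be the probability measure on the sphere proportional to $\lambda_u^{n-k}du$. Put

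$$y=\int(1-u_1^2)\,d\pi_1,\qquad \kappa(A)=\frac{\mu_n(A')^2}{\Xi\,\mu_n(A)^2}.$$

**Lemma 4.2.** *Suppose $\lambda_1\ge a$, $0<s\le\min(E,n/2)$ and $h=as/n\le\lambda_2$. If*

$$b:=1-\frac{\chi h}{\lambda_1-\lambda_2}-(1+\chi)y\ \ge0,$$

*then*

$$\frac{\log\kappa(A)}s\ge\frac{2ab}{\lambda_1}-\Big(\frac{a+\sigma}{\lambda_1+\sigma}\Big)^2-\frac{2s}n. \tag{11}$$

*Proof.* We have $u^{\mathsf T}(A'-A)u\ge h-\epsilon-(1+\chi)h(1-u_1^2)$. Both matrices are positive semidefinite, so Hölder's inequality yields

$$\mu_n(A')^{1/n}\mu_n(A)^{1-1/n}\ge\int\lambda_u^{n-1}\,u^{\mathsf T}A'u\,du\ge\mu_n(A)+hb\,\mu_{n-1}(A).$$

Since $\mu_{n-1}\ge\mu_n/\lambda_1$, it follows that

$$2\log\frac{\mu_n(A')}{\mu_n(A)}\ge2n\log\Big(1+\frac{hb}{\lambda_1}\Big)\ge\frac{2sab}{\lambda_1}-\frac{s^2}n .$$

Next, $x=h/(\lambda_1+\sigma)$ is at most $s/n\le1/2$, so $-\log(1-x^2)\le x^2(1+s/n)$. Also

$$\frac{Nx^2}2=\frac{s^2}E\Big(\frac{a+\sigma}{\lambda_1+\sigma}\Big)^2 .$$

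Use $s\le E$ and subtract $\log\Xi$ to obtain (11). □

**Lemma 4.3.** *Let $n\ge2$ and $0<g\le1$. If all other eigenvalues of $A$ lie in $[0,(1-g)\lambda_1]$, then $y\le4m/[(n-1)g]$.*

*Proof.* Put $\nu=m-1/2$ and $\theta=(n-1)g$. We may assume $\theta\ge4\nu$, since $y\le1$.

Under $du$, the variable $z=1-u_1^2$ has density proportional to $z^{\nu-1}(1-z)^{-1/2}$. It is independent of the direction of $(u_2,\dots,u_{2m})$. Given that direction, $\lambda_u=\lambda_1(1-g'z)$ with $g\le g'\le1$. The function $(1-g'z)^{n-1}e^{\theta z}$ is nonincreasing on $[0,1]$, so

$$y\le\frac{\int_0^1z^\nu(1-z)^{-1/2}e^{-\theta z}dz}{\int_0^1z^{\nu-1}(1-z)^{-1/2}e^{-\theta z}dz}.$$

Markov's inequality for a gamma law bounds the denominator below by $\frac34\Gamma(\nu)\theta^{-\nu}$.

On $[0,1/2]$ we have $(1-z)^{-1/2}\le\sqrt2$. On $[1/2,1]$ this factor increases and has average $2\sqrt2$, while $z^\nu e^{-\theta z}$ decreases. By Chebyshev's integral inequality, the numerator is at most $2\sqrt2\,\Gamma(\nu+1)\theta^{-\nu-1}$. The ratio is less than $4\nu/\theta$. □

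### 4.3 Iterating the step

**Lemma 4.4.** *Let $L\ge1$, and let $A_0,\dots,A_L$ lie above the floor, with $A_{i+1}=A_i'$. If $\kappa(A_i)\ge\kappa\ge1$ for all $i<L$, then*

$$\Lambda\ge\log\kappa-200(1+\log\kappa)/L^2 .$$

*Proof.* Take a procedure, symmetrized if $M=Q$, with maximum risk at most $1-\vartheta$, where $\vartheta>0$. Put $\beta_i=\mathbb E_{A_i}Y/\mu_n(A_i)$. The risk bound says that $\mathbb E_{A_i}Y^2/\mu_n(A_i)^2\le2\beta_i-\vartheta$. Hence $\vartheta/2\le\beta_i\le2$, and (10) gives

$$\kappa\beta_i^2+\vartheta\le2\beta_{i-1}\qquad(1\le i\le L).$$

Put $\gamma=\frac12\log(\kappa\vartheta)$ and $\ell=1+\log\kappa$. It suffices to prove $2\gamma\le200\ell/L^2$, so assume $\gamma>0$. The numbers $x_i=\log(\beta_i\sqrt{\kappa/\vartheta})$ lie in $[-\log2,\log2\kappa]\subset[-\ell,\ell]$. They satisfy

$$x_{i-1}-x_i\ge\gamma+\log\cosh x_i\ge\gamma+x_i^2/(3\ell),$$

because $\log\cosh x\ge\frac13\min(x^2,|x|)$.

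Multiply by $d_i^2$, where $d_i=\min(i,L+1-i)$, and sum by parts. Since $|d_{i+1}^2-d_i^2|\le3d_i$ for $1\le i\le L$,

$$\gamma\sum_{i=1}^Ld_i^2\le x_0+\sum_{i=1}^L\Big(3d_i|x_i|-\frac{d_i^2x_i^2}{3\ell}\Big)\le\ell+\frac{27}4\ell L\le8\ell L .$$

Finally $\sum_id_i^2\ge L^3/12$, so $2\gamma\le192\ell/L^2$. □

### 4.4 Proofs of Theorems 2.1 and 2.2

Put $\delta=\sqrt{(m+s)/n}$. The lower bound in (3) is trivial unless $\delta\le1/30$, in which case $n\ge900$. Start at $\lambda_1=a(1+\delta)$ and $\lambda_2=a$. Take $L=\lfloor\delta n/s\rfloor$ steps with $h=as/n$. Since $\delta n/s\ge1/\delta\ge30$, we have $L\ge\frac{29}{30}\delta n/s$.

Along the chain,

$$a(1+\delta)\le\lambda_1\le a(1+2\delta),\qquad a(1-\delta)\le\lambda_2\le a .$$

Lemma 4.3 with $g=\delta/(1+\delta)$ gives $y\le9m/(2n\delta)$. Thus $b\ge1-(s+9m)/(n\delta)\ge1-9\delta$. By (11),

$$\frac{\log\kappa(A_i)}s\ge2(1-2\delta)(1-9\delta)-1-2\delta^2\ge1-22\delta .$$

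Apply Lemma 4.4 with $\log\kappa=s(1-22\delta)$. Its error term is at most

$$\frac{215(1+s)s^2}{\delta^2n^2}\le215\,s\delta^2\le8s\delta .$$

Together with (9), this proves Theorem 2.1.

For (4), we may assume $\delta_0=\sqrt{m/n}\le1/600$. Choose $s=\min\{E,\log(1/\delta_0)\}$. Then (3) gives $\Lambda\ge s-30\delta_0s\sqrt{1+s}$, and the subtracted term is at most one. Using $e^x\le1+2x$ on $[0,1]$ and $s\sqrt{1+s}\le e^s-1$, we obtain

$$R\ge(1-60\delta_0)(1-e^{-s})\ge(1-60\delta_0)(1-\delta_0)(1-e^{-E}).$$

This proves (4). Solving (4) for $N$ gives part 1.

Sufficiency in part 2 follows from (3). For necessity, (8) gives, for every $\theta>0$,

$$w_k\le e^{-k(k-1)/n}\le\exp\{-2\theta k+(\theta n+1/2)^2/n\}.$$

Thus $\Lambda\le Ee^{-2\theta}+(\theta n+1/2)^2/n$. Along a subsequence with $E/n\ge c_0>0$, we get $\limsup\Lambda/E\le e^{-2\theta}+\theta^2/c_0$. This is less than one for small $\theta$. □

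## 5 The second-order degree correction

Let $m=1$. Passing to subsequences, we may assume that $a$ and $E$ converge, possibly to zero. Put

$$c_1=\frac{2\sigma}{a+\sigma},\qquad c_2=\frac{1+\chi(a)(1+2E)}2 .$$

These stay between positive constants. Also $c_1c_2=D$, so $\min_{z>0}(c_1z+c_2/z)=2\sqrt D$.

Diagonalize $A$ and write $u=\pm(\cos\phi,\sin\phi)$ with $|\phi|\le\pi/2$. Then $\lambda_1=t(1+q)$ and

$$\lambda_u=\lambda_1\Big(1-\frac{2q}{1+q}\sin^2\phi\Big).$$

Suppose $q\sqrt n$ stays in a compact subset of $(0,\infty)$, and fix $k$. After the substitution $\phi=x/\sqrt{4nq}$, the function $(\lambda_u/\lambda_1)^{n-k}$ converges to $e^{-x^2/2}$ under a Gaussian envelope. Therefore, uniformly in this range,

$$\int\phi^2d\pi_k=\frac{1+o(1)}{4nq},\quad \int\phi^4d\pi_k=O(n^{-1}),\quad \mu_n\asymp\frac{\lambda_1^n}{\sqrt{nq}},\quad \frac{\mu_{n-k}}{\mu_n}=\frac{1+O(n^{-1})}{\lambda_1^k}. \tag{12}$$

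The last estimate follows from $\mu_n/\mu_{n-k}=\int\lambda_u^k\,d\pi_k$.

### 5.1 The optimal chain

Put $q_*=\sqrt{c_2/(c_1n)}$ and start at $\lambda_{1,2}=a(1\pm q_*)$. Take $s=E$ and $L=\lceil n^{1/3}/E\rceil$. The total movement is $Lh=o(aq_*)$. By (12), uniformly along the chain,

$$1-b=\frac{\chi(a)E}{2nq_*}+\frac{1+\chi(a)}{4nq_*}+o(n^{-1/2})=\frac{c_2}{2nq_*}+o(n^{-1/2}).$$

Expanding (11) gives

$$\frac{\log\kappa(A_i)}E\ge1-c_1q_*-\frac{c_2}{nq_*}-o(n^{-1/2})=1-2\sqrt{D/n}-o(n^{-1/2}).$$

The error in Lemma 4.4 is $O(E^2n^{-2/3})=o(En^{-1/2})$. This proves the lower bound in Theorem 2.3.

### 5.2 The matching second moment

By (8), $\mathbb ET^2/\mu_n^2=e^E(1-Ed)\le e^{E(1-d)}$, where

$$d=e^{-E}\sum_{k\ge1}\frac{E^{k-1}}{k!}(1-w_k)$$

is a sum of nonnegative terms. In view of (9), it suffices to show $\liminf(\sqrt n\,d-2\sqrt D)\ge0$ along every sequence of states. We may assume $q\sqrt n\to z\in[0,\infty]$, and that $t/a$ has a limit in $[1,\infty]$. Write $\psi=\phi'-\phi$ for the angle between $u$ and $u'$.

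*Case 1: $z=\infty$, or $t/a$ does not tend to one.* Put $\zeta=t\int|\lambda_u|^{n-1}du/\mu_n$, which is at most one by Lemma 3.1. By (6) and (7),

$$|w_1|^{1/2}\le1-\frac{\sigma}{a+\sigma}\Big(1-\frac{a\zeta}t\Big).$$

If $t/a$ does not tend to one, this gives $\sqrt n\,d\to\infty$.

Suppose instead that $z=\infty$. For odd $n$, Euler's identity gives $\zeta=t\mu_{n-1}/\mu_n=1-qp_n'(q)/(np_n(q))$. For even $n$, Jensen's inequality gives $\zeta\le p_n(q)^{-1/n}$. Both expressions are nonincreasing in $q$, since $p_n$ has nonnegative coefficients. At $q=z_0/\sqrt n$, both equal $1-(z_0+o(1))/\sqrt n$ by (12). As $z_0$ is arbitrary, again $\sqrt n\,d\to\infty$.

*Case 2: $z=0$.* Eventually $\lambda_u>0$, and $\operatorname{Re}\Gamma=(t+\sigma)(\cos\psi+O(q))$. Use $\operatorname{Re}(\Gamma^2)\le(\operatorname{Re}\Gamma)^2$ and $\mu_{n-1}\le\mu_n/t$ to get

$$w_1\le1-\iint\sin^2\psi\,d\pi_1d\pi_1+O(q).$$

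We have $1-2nq\phi^2\le(\lambda_u/\lambda_1)^{n-1}\le1$, so $\pi_1$ has density $O(1+\sqrt{nq})$ in $\phi$. The double integral is therefore at least a constant times $1/(1+nq)$. Once more $\sqrt n\,d\to\infty$.

*Case 3: $0<z<\infty$ and $t/a\to1$.* With $\chi=\chi(\lambda_1)=\chi(a)+o(1)$,

$$\frac{\Gamma}{\lambda_1+\sigma}=\cos\psi\pm i\sqrt\chi\sin\psi+O(q|\phi\phi'|).$$

For fixed $k$, the real part of its $2k$th power is

$$1-[k+\chi k(2k-1)]\psi^2+O(\psi^4+q|\phi\phi'|).$$

Integrate against $\pi_k\otimes\pi_k$ and use (12). This gives

$$w_k\le\Big(\frac{1+\sigma/\lambda_1}{1+\sigma/a}\Big)^{2k}\Big(1-\frac{k+\chi k(2k-1)}{2nq}+o(n^{-1/2})\Big).$$

Since $\lambda_1\ge a(1+q)$,

$$\sqrt n\,(1-w_k)\ge k\Big(c_1z+\frac{1+\chi(a)(2k-1)}{2z}\Big)-o(1).$$

The weights $e^{-E}E^{k-1}/(k-1)!$ sum to one, and they give $2k-1$ the mean $1+2E$. Fatou's lemma yields $\sqrt n\,d\ge c_1z+c_2/z-o(1)\ge2\sqrt D-o(1)$. This completes Theorem 2.3. □

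## 6 The critical risk at fixed degree

Here $m=1$ and $n$ is fixed. We use two results from [10]. The first is [10, Lemma 4.1]:

$$0\le\partial_t\log\mu_n(t,r)\le n/t,\qquad 0\le\partial_r\log\mu_n(t,r)\le n/t\qquad(t>0,\ r\ge0). \tag{13}$$

The second is the reduction in [10, §8.1]. Put $\nu=\sqrt{(t+1/2)^2-r^2}-1/2$ and $p=r^2/(1+t+\nu)^2$. For $N\ge2$ there is a parameter-free measurement with outcome $(\ell,j)$ and these properties.

- The total photon number is $\ell+2j$.
- After common phase averaging, every measurement is a randomization of $(\ell,j)$.
- The law of $\ell$ is its law under the thermal state of occupation $\nu$.
- Given $\ell$, the law of $j$ is within total variation $\nu^2$ of a mixed Poisson law. The mixing law is gamma, with shape $N/2+\ell$ and scale $p/(1-p)$.

### 6.1 The limit experiments

Write the heterodyne records as complex numbers $Z_i$ with $\mathbb E|Z_i|^2=t+1$ and $\mathbb EZ_i^2=c$. Bars denote sample means. The statistic

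$$U=\sqrt N\big(\overline{|Z|^2}-1,\ \operatorname{Re}\overline{Z^2},\ \operatorname{Im}\overline{Z^2}\big)$$

is sufficient for them.

**Lemma 6.1.** *Fix $c_0>0$. Uniformly over physical states with $c_0N^{-1/2}\le t\le2N^{-2/5}$, the following hold up to $o(1)$ in total variation.*

1. *$U\sim\mathcal N\big(\sqrt N(t,\operatorname{Re}c,\operatorname{Im}c),I_3\big)$.*
2. *$j\sim\operatorname{Pois}(Nr^2/2)$, independently of $\ell$.*
3. *If also $t,r=O(N^{-1/2})$, the law of $\ell$ depends only on $t$.*

*Proof.* The vector $U-\mathbb EU$ is a linear image of a centered and normalized standard Wishart matrix. That matrix converges in total variation by the local central limit theorem. The linear map converges uniformly to an invertible one, since $A\to0$. This proves part 1.

Put $v=Nr^2/2$, so that $v=O(Nt)$. We have $p/(1-p)=r^2(1+O(t))$ and $\mathbb E\ell\le Nt$. The gamma variable $\Upsilon$ therefore satisfies

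$$\mathbb E|\Upsilon-v|=O\big(v(t+N^{-1/2})\big)=O(vt).$$

The Hellinger bound gives $\mathrm{TV}(\operatorname{Pois}(\Upsilon),\operatorname{Pois}(v))\le|\sqrt\Upsilon-\sqrt v|$. Its expectation is $O(t\sqrt v)=O(N^{-1/10})$, which proves part 2.

In part 3, $0\le t-\nu\le r^2$. The two thermal products have relative entropy at most $N(t-\nu)^2/(2\nu)=O(N^{-1/2})$. Pinsker's inequality and data processing finish the proof. □

We need two properties of $\rho_M$. First, it is continuous in $\alpha$. By (13), changing $\alpha$ to $\alpha'$ multiplies the target by a factor between $1$ and $(\alpha'/\alpha)^n$. For $M=H$ this holds after translating $\theta_0$ and the observation. Minkowski's inequality then gives continuity of the root risk.

Second, $\rho_M$ is the supremum of the minimax risks on compact parameter sets. To see this, take nearly minimax nonrandomized rules on increasing compact sets that exhaust the parameter space. They are bounded in $L^2$ of one member of the model that dominates all the others. By Mazur's lemma, convex combinations of their tails converge almost everywhere. Convexity and Fatou's lemma bound the risk of the limit rule by that supremum, at every parameter.

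### 6.2 The physical lower bound

Fix $\alpha'>\alpha$ and a compact parameter set in the problem defining $\rho_M(n,\alpha')$. For $H$, embed it by $(t,\operatorname{Re}c,\operatorname{Im}c)=\theta/\sqrt N$. For $Q$, use $t=\alpha'/\sqrt N$ and $r=\sqrt{2v/N}$. For large $N$ these states are physical and above the floor.

Rescale decisions by $N^{n/2}$ and clip them to the range of the target. The loss is then bounded. By Lemma 6.1, $\liminf R_M$ is at least the minimax risk on the compact set. In the quantum case this uses the phase-averaged reduction and the fact that $\ell$ is asymptotically ancillary. Exhaustion and continuity give $\liminf R_M\ge\rho_M(n,\alpha)$.

### 6.3 A global attaining procedure

Fix a small $\varepsilon>0$. Reserve two blocks of $\lceil\varepsilon N\rceil$ copies, leaving $N'$ copies. Fix $\alpha'<\alpha\sqrt{1-2\varepsilon}$, so that $a'=\alpha'/\sqrt{N'}\le a$ eventually. Choose a rule $\mathsf d\ge0$ for the limit problem with maximum risk at most $\rho_M(n,\alpha')+\varepsilon$.

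*The local decision.* For $H$, put $Y=N'^{-n/2}\mathsf d(U)$, using the last $N'$ copies.

For $Q$, let $\tilde t$ be the larger of $a'$ and the mean photon count in the first block. Since $\operatorname{Var}K\le2t(t+1)$, we have $\tilde t/t\to1$ in probability, uniformly. Measure $j$ on the last $N'$ copies. Thin it with retention probability $(a'/\tilde t)^2$ to obtain $J$, and put $Y=(\tilde t/\alpha')^n\mathsf d(J)$.

Given $\tilde t$, Lemma 6.1 makes $J$ asymptotically Poisson with mean $v=(r\alpha'/\tilde t)^2/2$. By homogeneity, $(\tilde t/\alpha')^n\mu_n(\alpha',\sqrt{2v})=\mu_n(\tilde t,r)$. By (13), its ratio to $\mu_n(t,r)$ tends to one in probability. Thus in both classes, for every fixed $B\ge1$,

$$\limsup\ \sup_{a\le t\le2N^{-2/5}}\mathbb E\min\{(Y/\mu_n-1)^2,B\}\le\rho_M(n,\alpha')+\varepsilon. \tag{14}$$

*The pilot.* Heterodyne the second block and form the plug-in of [10],

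$$\hat t=\max\big(a,\overline{|Z|^2}-1\big),\qquad \hat r=\big|\overline{Z^2}\big|,\qquad \hat\mu=\mu_n(\hat t,\hat r).$$

Put $\Delta=|\hat t-t|+|\hat r-r|$. All moments of $\sqrt N\Delta/(t+1)$ are uniformly bounded. Integrating (13) along the diagonal direction gives

$$(1+\Delta/\hat t)^{-2n}\le\hat\mu/\mu_n\le(1+\Delta/t)^{2n}.$$

Hence $\hat\mu/\mu_n$ has uniformly bounded moments, and it tends to one in $L^2$ if $t/a\to\infty$. Its reciprocal is uniformly tight: $\hat t\ge a$ always, and $\hat t\ge t/2$ with high probability when $t/a$ is large. Choose $C$ so that $\Pr\{C\hat\mu<\mu_n\}\le\varepsilon$ uniformly for large $N$.

*The final decision.* Output $\hat\mu$ if $\hat t>N^{-2/5}$, and $\min(Y,C\hat\mu)$ otherwise. Consider any sequence of states, passing to subsequences as needed.

The first branch contributes $o(1)$ to the risk. If $t/a\to\infty$, this follows from $L^2$ convergence. If $t/a$ is bounded, the branch has vanishing probability and uniformly integrable loss.

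When $t>2N^{-2/5}$, the second branch also has vanishing probability and uniformly integrable loss. When $t\le2N^{-2/5}$, its loss is at most

$$\min\{(Y/\mu_n-1)^2,B\}+\mathbf 1\{C\hat\mu<\mu_n\}+(C\hat\mu/\mu_n)^2\,\mathbf 1\{(C\hat\mu/\mu_n)^2>B\}.$$

Apply (14) and let $B\to\infty$. We obtain $\limsup R_M\le\rho_M(n,\alpha')+2\varepsilon$. Letting $\varepsilon\to0$ and $\alpha'\to\alpha$ completes Theorem 2.4. □

## 7 Interpretation

The exponent $E$ is the delta-method variance of $n\log\lambda$ at $\lambda=a$, when one quadrature of variance $\lambda+\sigma$ is sampled $N$ times. When $m/n\to0$, a collective measurement has the worst-case risk of this homodyne benchmark, although the relevant quadrature is unknown. Heterodyne adds half a unit of vacuum noise. Its copy penalty at a fixed risk falls from four in dim light to one in bright light. The alternatives in Section 4 all have $A\succeq0$, so Theorems 2.1–2.3 also hold on the subfamily of classical Gaussian states.

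For one mode and $n\ge2$, every subsequential limit of either risk as $N\to\infty$ is now identified. Growing degree is covered by (4). At fixed degree the limit is $0$ if $a\sqrt N\to\infty$, and $\rho_M(n,\alpha)$ if $a\sqrt N\to\alpha\in(0,\infty)$. It is $1$ if $a\sqrt N\to0$, by [10, Theorem 2.2].

We do not have closed forms for $\rho_Q$ and $\rho_H$. The upper bound $1-e^{-E}$ holds for any number of modes, but we prove it sharp only when $m/n\to0$.

## References

[1] A. Avagyan, E. Knill and S. Glancy, *Multi-mode Gaussian state analysis with total photon counting*, arXiv:2209.14453 (2022).

[2] L. D. Brown and M. G. Low, *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist. **24** (1996), 2524–2535.

[3] D. G. Chapman and H. Robbins, *Minimum variance estimation without regularity assumptions*, Ann. Math. Statist. **22** (1951), 581–586.

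[4] S. Chen, A. A. Mele, F. A. Mele and J. Preskill, *When are bosonic Gaussian states classical to learn?*, arXiv:2609.26705 (2026).

[5] J. M. Hammersley, *On estimating restricted parameters*, J. Roy. Statist. Soc. B **12** (1950), 192–240.

[6] J. L. Hodges and E. L. Lehmann, *Some applications of the Cramér–Rao inequality*, Proc. Second Berkeley Symp. Math. Statist. Probab. (1951), 13–22.

[7] S. Lahiry, *Classical sufficiency in quantum statistical experiments*, arXiv:2609.29348 (2026).

[8] M. G. Low, *Chi-square lower bounds*, IMS Collections **6** (2010), 22–31.

[9] Th. Richter, *Determination of field correlation functions from measured quadrature component distributions*, Phys. Rev. A **53** (1996), 1197.

[10] S. Schubr, *Degree-dependent minimax laws for Gaussian factorial moments*, Luminary Oddities (November 1, 2026).

[11] S. Schubr, *Optimal unbiased Gaussian quantum estimation and the cost of unknown squeezing*, author-published edition 1, Luminary Oddities (2026).

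[12] Y. Tsuda and K. Matsumoto, *Quantum estimation for non-differentiable models*, arXiv:quant-ph/0207150.

[13] Q. Wang, *Towards minimax estimation of high-order functionals by quantum arguments*, arXiv:2607.07540 (2026).
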